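# On the Zero-Error Capacity of the Two-Hop Half-Duplex Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of the two-hop half-duplex (HD) relay channel is achieved by codes in which the source always knows when the relay listens. In this paper, we ask what happens when the error probability must be exactly zero. We consider finite alphabets and no input costs. For a symmetric source-relay link and an arbitrary relay-destination link, we determine the zero-error capacity in terms of zero-error quantities of the individual links. For arbitrary links, we determine it in such terms to within one bit. Although there is no feedback, the capacity expression contains the zero-error *feedback* capacity of the source-relay link. The reason is that the relay can query the source by choosing when to listen. We also give a necessary and sufficient condition for schedules known to the source to be suboptimal. As examples, we evaluate the zero-error capacity explicitly when both links are the same odd noisy typewriter channel, and we exhibit identical links for which an HD relay has the same zero-error capacity as an ideal full-duplex relay.

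## I. Introduction

In the two-hop half-duplex (HD) relay channel, a source reaches a destination only through a relay that cannot listen while it transmits. Kramer [2] observed that the relay's pattern of listening and transmitting can itself carry information. Building on this, Zlatanov, Jamali, and Schober [1] expressed the capacity as

$$C=\max_{0\le q\le1}\min\Big\{qC_1,\ \max_{p(x_2):\,p(0)=q}I(X_2;Y_2)\Big\}.\tag{1}$$

Here, $C_1$ is the capacity of the source-relay link, and $q$ (denoted $1-P_U$ in [1]) is the fraction of time in which the relay listens and thereby sends the zero symbol. In their coding scheme, the source computes the relay's codeword from the previous message and transmits only at the zeros of this codeword. Transmitting at any other time appears pointless, since the relay is not listening.

For noise-free links, such schemes make no errors at all, and the zero-error capacity of noise-free HD cascades was found by Lutz, Hausl, and Kötter [3]. Zero-error communication over noisy links has been studied for the primitive relay channel [4], which has no switching schedule. To our knowledge, the zero-error capacity of the channel in [1] has not been investigated for noisy links. The natural guess is that each term in (1) should be replaced by its zero-error counterpart. We show that this guess is exactly the best rate of codes whose schedule is known to the source, and that in general it is *not* the zero-error capacity.

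The improvement comes from letting the source transmit also while the relay transmits. The relay ignores almost all of these symbols. However, it interrupts its own codeword at a few instants, selected according to the noise it has observed, to read the symbols it needs. This selection acts as feedback. For finite alphabets and no input costs, we obtain the following results.

- For a symmetric source-relay link and any relay-destination link, we determine the zero-error capacity (Theorem 1). The role of $C_1$ in (1) is taken by Shannon's zero-error feedback capacity. The ordinary zero-error capacity of the link appears only as a ceiling, without the factor $q$.
- For arbitrary links, we give bounds that differ by at most one bit (Theorem 2). We also identify exactly the channels for which schedules known to the source lose rate (Theorem 3). The loss can approach a factor of two.
- When both links are the noisy typewriter channel with an odd number $m\ge5$ of symbols, the zero-error capacity follows from one scalar equation (Corollary 1). For $m\ge7$, the zero-error capacity of a single such link is, to our knowledge, still unknown; see [14].
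- For certain identical links, the HD constraint causes no loss of zero-error capacity (Corollary 2). This cannot happen in (1), where $C<C_1$ whenever $C_1>0$.

Several ingredients are borrowed. Reducing the receiver's uncertainty to a bounded list goes back to Shannon [5] and Elias [6]. Separating two candidates by asking for one coordinate is familiar from interactive communication [7]. The chaining of sections in Lemma 2 is modelled on a construction of Gargano, Körner, and Vaccaro [8]. Relays that choose their own listening time appear in dynamic decode-and-forward for fading channels [9].

## II. System Model

Logarithms are to base 2, and $H(\cdot)$ is the binary entropy function. The type of a word is its empirical probability mass function (PMF).

### A. Channel Model

The source-relay link ($j=1$) and the relay-destination link ($j=2$) are independent discrete memoryless channels with finite alphabets $\mathcal X_j$ and $\mathcal Y_j$. The set $\mathcal X_2$ contains the zero symbol and at least one other symbol. There are no input cost constraints.

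Let $\mathcal N_j(x)\subseteq\mathcal Y_j$ be the set of outputs that have positive probability for input $x$. For a word $\mathbf x$, let $\mathcal N_j(\mathbf x)=\prod_i\mathcal N_j(x_i)$. Two symbols or words are *distinguishable* if their output sets are disjoint. Hence, two words are distinguishable if and only if they contain distinguishable symbols in some coordinate. A *zero-error code for link $j$* is a set of pairwise distinguishable words of equal length. The supremum of the rates of such codes is the zero-error capacity of the link, denoted by $Z_j^*$.

We call link 1 *symmetric* if, for all $x,x'\in\mathcal X_1$, there are permutations $\phi$ of $\mathcal X_1$ and $\psi$ of $\mathcal Y_1$ such that $\phi(x)=x'$ and $\mathcal N_1(\phi(z))=\psi(\mathcal N_1(z))$ for all $z$. Every additive-noise channel on a finite group is symmetric.

### B. Zero-Error Codes under the HD Constraint

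A code of length $n$ for the relay channel consists of source words $\mathbf x_1(w)$, $w=1,\dots,M$, and of functions that determine each relay input $x_{2i}$ from the relay's observations before time $i$. As in [1], the relay listens if and only if $x_{2i}=0$. It then observes an element of $\mathcal N_1(x_{1i})$, and otherwise it observes nothing. The destination observes an element of $\mathcal N_2(x_{2i})$ at every time $i$.

A *run* of message $w$ is a complete sequence of relay inputs and observations that can occur when $w$ is sent. The code has zero error if and only if relay words from runs of different messages are always distinguishable. In particular, no run may belong to two messages.

The *zero-error capacity* $C_0$ is the supremum of $\frac1n\log M$ over all such codes. Since codes can be concatenated, it is approached as $n\to\infty$.

A code has a *source-known schedule* if all runs of a given message have the same listening instants. The scheme of [1], used with zero-error component codes, has this property. We denote by $C_{\rm sk}$ the supremum of the rates of zero-error codes with a source-known schedule.

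### C. Zero-Error Information Measures

Let $\alpha_j(k,P,\delta)$ be the largest size of a zero-error code of length $k$ for link $j$ whose words have types within $\delta$ of $P$ in every entry. The capacity within a type, introduced by Csiszár and Körner [10], is

$$Z_j(P)=\lim_{\delta\to0}\limsup_{k\to\infty}\frac1k\log\alpha_j(k,P,\delta).\tag{2}$$

We define $Z_1(P,P';q)$ in the same way, except that the first $\lfloor qk\rfloor$ symbols of each word must have a type within $\delta$ of $P$, and the remaining symbols a type within $\delta$ of $P'$. An empty part imposes no condition. For the relay-destination link, we put

$$F(q)=\max_{P_2:\,P_2(0)=q}Z_2(P_2).\tag{3}$$

Finally, let

$$\Lambda_j(P)=\inf_Q\sum_xP(x)\log\frac1{Q(\mathcal N_j(x))},\qquad \Lambda_j^*=\max_P\Lambda_j(P),\tag{4}$$

where the infimum is over strictly positive PMFs $Q$ on $\mathcal Y_j$. By taking limits, the sum in (4) is an upper bound on $\Lambda_j(P)$ also when $Q$ has zeros.

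The quantity $\Lambda_j^*$ is the logarithm of the fractional packing number of the link. If $Z_j^*>0$, it equals the zero-error capacity of the link with feedback [5]. We use this fact only for interpretation.

The next lemma collects elementary properties, most of which are standard; see, e.g., [10], [11].

**Lemma 1.**

(a) In (2), $\limsup$ may be replaced by $\liminf$. The functions $Z_j$ and $F$ are concave and upper semicontinuous. Moreover, $\max Z_j=Z_j^*$, $\max F=Z_2^*$, and $F(1)=0$.

(b) The function $\Lambda_j$ is concave and continuous, and $Z_j\le\Lambda_j$.

(c) With $T=qP+(1-q)P'$,

$$Z_1(P,P';q)\ge\max\big\{qZ_1(P)+(1-q)Z_1(P'),\ Z_1(T)-H(q)\big\}.$$

*Proof.* (a) A concatenation of zero-error codes is a zero-error code, and types average under concatenation. Repeating one good code and padding it gives the first claim. Concatenating two codes gives the concavity of $Z_j$. Upper semicontinuity follows directly from (2). Since there are only polynomially many types, every code has a constant-type subcode of asymptotically the same rate, so that $\max Z_j=Z_j^*$.

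The function $F$ inherits these properties as a partial maximum over a compact convex set. Finally, $F(1)=0$ because the number of words with type within $\delta$ of the all-zero type has an exponent that vanishes with $\delta$.

(b) An infimum of linear functions is concave and upper semicontinuous. The terms in (4) are non-negative, so $\hat P\ge(1-\eta)P$ implies $\Lambda_j(\hat P)\ge(1-\eta)\Lambda_j(P)$. This gives lower semicontinuity.

The output sets of the words of a zero-error code are disjoint. For a word of length $k$ and type $\hat P$, the output set has $Q^k$-probability $\prod_xQ(\mathcal N_j(x))^{k\hat P(x)}$. These probabilities sum to at most one, which gives $Z_j\le\Lambda_j$.

(c) The first bound follows by concatenation. For the second, we may assume $0<q<1$. Consider a zero-error code whose words have types within $\delta$ of $T$. Each word has a set of $\lfloor qk\rfloor$ positions on which its type is within $O(\delta+1/k)$ of $P$, and outside which its type is within $O(\delta+1/k)$ of $P'$. There are at most $2^{k(H(q)+o(1))}$ sets of this size. Keep the words that use the most frequent set, and move this set to the front. ∎

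## III. Zero-Error Capacity

In this section, we state the main results, describe the coding scheme, and prove the converse. We then treat source-known schedules.

### A. The Capacity

**Theorem 1.** Suppose that the source-relay link is symmetric or, more generally, that $Z_1$ and $\Lambda_1$ have a common maximizer. Then, for every relay-destination link,

$$C_0=\min\Big\{Z_1^*,\ \max_{0\le q\le1}\min\big\{q\Lambda_1^*,\ F(q)\big\}\Big\}.\tag{5}$$

Theorem 1 is a consequence of the following bounds, which hold without symmetry.

**Theorem 2.** For arbitrary links, $\underline C\le C_0\le\overline C\le\underline C+1$, where

$$\underline C=\sup_{q,P,P'}\min\big\{q\Lambda_1(P),\ Z_1(P,P';q),\ F(q)\big\},\tag{6}$$

$$\overline C=\max_{q,P,P'}\min\big\{q\Lambda_1(P),\ Z_1(qP+(1-q)P'),\ F(q)\big\}.\tag{7}$$

Here, $P$ and $P'$ are the input PMFs of the source when the relay listens and transmits, respectively.

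*Proof of Theorem 2.* We prove $C_0\ge\underline C$ in Section III-B and $C_0\le\overline C$ in Section III-C. The last inequality follows from Lemma 1(c) and $H(q)\le1$. ∎

*Proof of Theorem 1.* For every channel, $\overline C$ is at most the right-hand side of (5). If $P$ maximizes both $Z_1$ and $\Lambda_1$, then Lemma 1(c) gives $Z_1(P,P;q)\ge Z_1^*$. Hence, $\underline C$ is at least the right-hand side of (5).

For a symmetric link, $Z_1$ and $\Lambda_1$ are concave and invariant under a transitive group of input permutations. The uniform PMF therefore maximizes both. ∎

The third theorem compares $C_0$ with what can be achieved by codes of the kind used in [1].

**Theorem 3.** For arbitrary links,

$$C_{\rm sk}=\max_{0\le q\le1}\min\big\{qZ_1^*,\ F(q)\big\},\tag{8}$$

and $C_{\rm sk}\le C_0\le2C_{\rm sk}$. Moreover, $C_0>C_{\rm sk}$ holds if and only if

$$0<Z_1^*<\Lambda_1^*\quad\text{and}\quad C_{\rm sk}<Z_2^*.\tag{9}$$

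Thus, source-known schedules are suboptimal exactly when feedback would increase the zero-error capacity of the first link and the second link is not already saturated. The proof is given in Section III-D.

### B. Achievability

Fix $q,P,P'$ and a rate $R>0$ that is smaller than the minimum in (6). Then $0<q<1$.

The source needs a codebook with two properties at once. Whole codewords must be distinguishable, and a fraction $q$ of each codeword must already determine the message up to a bounded list. The next lemma shows that the two properties do not compete.

**Lemma 2.** There is an integer $L$ such that, for infinitely many $k$, link 1 has a zero-error code of length $k$ with $\lceil2^{kR}\rceil$ words $(\mathbf u(w),\mathbf v(w))$ and the following property. The words $\mathbf u(w)$ have a common length $k_1\le qk$, and every $\mathbf y\in\mathcal Y_1^{k_1}$ lies in $\mathcal N_1(\mathbf u(w))$ for at most $L$ messages $w$.

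*Proof.* Choose $R'>R$ and $\gamma>0$ such that $R'+3\gamma<\min\{q\Lambda_1(P),Z_1(P,P';q)\}$. Choose an integer $K$ with $(K-1)R'\ge KR$.

By the definition of $Z_1(P,P';q)$, for infinitely many $s$ there is a zero-error code

$$\{(\mathbf a(\mu),\mathbf b(\mu)):\ \mu=1,\dots,S\},\qquad S=\lceil2^{sR'}\rceil,$$

of length $s$, in which all $\mathbf a(\mu)$ have length $\ell=\lfloor qs\rfloor$ and the same type $\hat P$. Here we have used that the number of types is polynomial. Since $\hat P$ can be taken close to $P$ and $\Lambda_1$ is continuous, we may assume that $\ell\Lambda_1(\hat P)\ge s(R'+2\gamma)$.

Let $\sigma$ be a uniformly random permutation of $\ell$ coordinates, and let $\mathbf y\in\mathcal Y_1^\ell$ have type $Q$. Then $\sigma^{-1}\mathbf y$ is distributed as $Q^\ell$ conditioned on the type class of $Q$. This class has $Q^\ell$-probability at least $(\ell+1)^{-|\mathcal Y_1|}$ [15, Ch. 11]. Therefore, for large $s$,

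$$\Pr\{\mathbf y\in\mathcal N_1(\sigma\mathbf a(\mu))\}\le(\ell+1)^{|\mathcal Y_1|}\,Q^\ell\big(\mathcal N_1(\mathbf a(\mu))\big)\le(\ell+1)^{|\mathcal Y_1|}\,2^{-\ell\Lambda_1(\hat P)}\le\frac{2^{-s\gamma}}S.$$

Draw such permutations $\sigma_1,\dots,\sigma_S$ independently, and fix an integer $L_0$ with $\gamma L_0\ge R'+\log|\mathcal Y_1|$. For given $\mu$ and $\mathbf y$, the inequality

$$\big|\{\mu':\ \mathbf y\in\mathcal N_1(\sigma_{\mu'}\mathbf a(\mu))\}\big|\le L_0\tag{10}$$

fails with probability at most $\binom S{L_0+1}(2^{-s\gamma}/S)^{L_0+1}\le2^{-s\gamma(L_0+1)}$. There are at most $S|\mathcal Y_1|^s\le2\cdot2^{s\gamma L_0}$ pairs $(\mu,\mathbf y)$. Hence, for large $s$, we can fix permutations for which (10) holds for all pairs.

A message is a tuple $w=(\mu_1,\dots,\mu_{K-1})\in\{1,\dots,S\}^{K-1}$, and we set $\mu_0=\mu_K=1$. Its codeword consists of the $K$ sections

$$\big(\sigma_{\mu_{j+1}}\mathbf a(\mu_j),\ \mathbf b(\mu_j)\big),\qquad j=0,\dots,K-1.\tag{11}$$

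Let $\mathbf u(w)$ be the concatenation of the first components, and $\mathbf v(w)$ that of the second components. Then $k=Ks$ and $k_1=K\ell\le qk$. There are $S^{K-1}\ge2^{kR}$ messages, and we discard any surplus.

For two different messages, let $j$ be the *last* index at which they differ. In section $j$, the same permutation is applied to two different words of a zero-error code. Hence, the two codewords are distinguishable.

For the list property, read the sections from the *first* to the last. The value $\mu_0$ is fixed. By (10), each value of $\mu_j$ leaves at most $L_0$ values of $\mu_{j+1}$ that are consistent with the output of section $j$. Thus, $L=L_0^{K-1}$ suffices, and this number does not depend on $k$. ∎

We now send messages $w(1),\dots,w(N)$ in $N+2$ blocks. We set $w(i)=1$ for $i\notin\{1,\dots,N\}$.

*Codebooks:* The source uses the code of Lemma 2. Fix $\delta>0$. Since $R<F(q)$, Lemma 1(a) gives, for all large $k$, a zero-error code for link 2 with $\lceil2^{kR}\rceil$ words of length $k$, each containing at least $(q-\delta)k$ zeros. Appending $\lceil\delta k\rceil$ zeros yields the relay's codewords $\mathbf c(w)$. They have length $k'=k+\lceil\delta k\rceil$ and contain at least $k_1$ zeros.

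Put $D=\binom L2$. Each block consists of $k'$ main slots followed by a trailer of $D\lceil\log(k'|\mathcal X_2|)\rceil$ slots.

*Encoding at the source:* In block $i$, the *planned* relay word is $\mathbf c(w(i-2))$, which the source knows. The positions of its first $k_1$ zeros are called *regular* slots. The first $k-k_1$ of the other main slots are called *spare* slots. The source sends $\mathbf u(w(i))$ in the regular slots and $\mathbf v(w(i-1))$ in the spare slots. It sends a fixed symbol everywhere else.

*Processing at the relay:* We show by induction that, at the start of block $i$, the relay knows

- the message $w(i-2)$, and
- a list of at most $L$ messages that contains $w(i-1)$ and whose words $\mathbf u$ have a common possible output.

For $i=1$, the list is $\{1\}$.

Let $w\ne w'$ be on the list. The words $\mathbf u(w)$ and $\mathbf u(w')$ are not distinguishable, whereas the whole codewords are. Hence, $\mathbf v(w)$ and $\mathbf v(w')$ contain distinguishable symbols in some coordinate. Before the block starts, the relay selects one such coordinate for each pair on the list. We call the corresponding spare slots *probes*. There are at most $D$ of them.

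The relay sends the planned word, except that it sets its input to zero and listens at each probe. The true message $w(i-1)$ is consistent with the outputs of all probes. Any other listed message $w'$ is inconsistent with the output of the probe selected for the pair $\{w(i-1),w'\}$. Thus, the relay learns $w(i-1)$.

The relay also listens in all regular slots. By Lemma 2, this gives it the required list for $w(i)$, which completes the induction.

*Decoding at the destination:* The probes may have altered the planned word. In the trailer, the relay therefore reports $D$ main slots, including all probes, together with the planned symbols in these slots. It encodes this report in binary, using two distinguishable symbols of link 2. Such symbols exist since $F(q)>0$.

The destination reads the report without error. In each reported slot, it replaces the received symbol by some possible output of the planned symbol. The result lies in $\mathcal N_2(\mathbf c(w(i-2)))$ and hence determines $w(i-2)$.

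*Rate:* No error can occur. Since $D$ does not depend on $k$, the rate is at least

$$\frac{NkR}{(N+2)\big(k+\lceil\delta k\rceil+O(\log k)\big)}.$$

Letting $k\to\infty$, $N\to\infty$, and $\delta\to0$ proves $C_0\ge R$, and hence $C_0\ge\underline C$. ∎

### C. Converse

The converse must cover relays whose listening instants depend on the noise in an arbitrary way.

Fix a strictly positive PMF $Q$ on $\mathcal Y_1$, and let $d_Q(x)=-\log Q(\mathcal N_1(x))$. Consider a zero-error code with $M$ messages and length $n$. Define the cost of a run of $w$ as $\sum_{i:\,x_{2i}=0}d_Q(x_{1i}(w))$, and let $\kappa(w)$ be the largest cost of a run of $w$. We claim that

$$\sum_{w=1}^M2^{-\kappa(w)}\le1.\tag{12}$$

To see this, let $\mathbb Q$ be the distribution of the relay's inputs and observations when it receives a fresh sample from $Q$ each time it listens. Define $\mathbb P_w$ in the same way, but with the sample at time $i$ drawn from $Q$ conditioned on $\mathcal N_1(x_{1i}(w))$. Then $\mathbb P_w$ is concentrated on the runs of $w$, and each such run $\rho$ satisfies

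$$\mathbb Q(\rho)=2^{-\mathrm{cost}(\rho)}\,\mathbb P_w(\rho)\ge2^{-\kappa(w)}\,\mathbb P_w(\rho).$$

Thus, the runs of $w$ have total $\mathbb Q$-probability at least $2^{-\kappa(w)}$. Different messages have disjoint sets of runs, and (12) follows.

By (12), at least $M/2$ messages have a run of cost at least $\log M-1$. Select one such run for each of them. At least $\frac M2(n+1)^{-|\mathcal X_1||\mathcal X_2|}$ of the selected runs have the same joint type $\pi^{(n)}$ of source word and relay word. For these runs, the following three statements hold.

1. By the choice of the runs, $n\sum_x\pi^{(n)}(x,0)\,d_Q(x)\ge\log M-1$.
2. The relay words form a zero-error code for link 2.
3. The source words form a zero-error code for link 1. Otherwise, two of them would have a common output word. Revealing its symbols whenever the relay listens would produce a run of both messages.

Now take codes with $n\to\infty$ and $\frac1n\log M\to C_0$, and let $\pi$ be a limit point of $\pi^{(n)}$. Denote the marginals of a joint PMF by subscripts 1 and 2. The three statements and (2) show that $\sum_x\pi(x,0)d_Q(x)\ge C_0$, and that $\pi$ belongs to

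$$\Pi=\{\pi:\ Z_1(\pi_1)\ge C_0,\ Z_2(\pi_2)\ge C_0\}.$$

The PMF $\pi$ may depend on $Q$, but the set $\Pi$ does not. By Lemma 1(a), $\Pi$ is convex and compact.

By the minimax theorem [12], $\max\inf=\inf\max$ holds for a continuous function that is concave in a variable ranging over a compact convex set and convex in a variable ranging over a convex set. The sum $\sum_x\pi(x,0)d_Q(x)$ is linear in $\pi$ and convex in $Q$. Hence,

$$\max_{\pi\in\Pi}\inf_Q\sum_x\pi(x,0)d_Q(x)=\inf_Q\max_{\pi\in\Pi}\sum_x\pi(x,0)d_Q(x)\ge C_0.$$

For a maximizer $\pi$ on the left, let $q=\pi_2(0)$. Let $P$ and $P'$ be the conditional PMFs of $X_1$ given $X_2=0$ and $X_2\ne0$, chosen arbitrarily if the condition has probability zero. Then

$$q\Lambda_1(P)\ge C_0,\qquad Z_1(qP+(1-q)P')\ge C_0,\qquad F(q)\ge Z_2(\pi_2)\ge C_0.$$

This proves $C_0\le\overline C$. ∎

### D. Source-Known Schedules

We now prove Theorem 3.

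*Proof of (8).* For achievability, use the scheme of Section III-B with words $\mathbf u(w)$ that by themselves form a zero-error code of length $\lfloor qk\rfloor$. Then $L=1$, so there are no probes and no trailer, and the schedule is source-known.

For the converse, select one run for each message. Keep the messages whose relay words have the most frequent type, which loses only a polynomial factor. These relay words form a zero-error code for link 2, and all of them have the same number $\ell$ of zeros. Let $\mathbf u(w)$ consist of the $\ell$ source symbols at the listening instants of $w$.

Take any $\mathbf y\in\mathcal N_1(\mathbf u(w))$, and give the relay $y_j$ when it listens for the $j$-th time. Every partial run of $w$ extends to a run of $w$, and therefore follows the schedule of $w$. By induction, the relay listens for the $j$-th time exactly when the source sends $u_j(w)$. Hence, this procedure produces a run of $w$.

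The procedure depends only on $\mathbf y$. Consequently, no $\mathbf y$ is a possible output of both $\mathbf u(w)$ and $\mathbf u(w')$ for $w\ne w'$, and at most $2^{\ell Z_1^*}$ messages were kept. Along a sequence of codes whose selected types converge, with $\ell/n\to q$, the limiting rate is therefore at most $\min\{qZ_1^*,F(q)\}$.

*The factor two.* Since $F$ is concave and non-negative, $F(1/2)\ge Z_2^*/2$. Hence, by (8) and (7),

$$C_{\rm sk}\ge\tfrac12\min\{Z_1^*,Z_2^*\}\ge\tfrac12C_0.\tag{13}$$

*Necessity of (9).* If $Z_1^*=0$, or $Z_1^*=\Lambda_1^*$, or $C_{\rm sk}=Z_2^*$, then (7) and (8) give $\overline C\le C_{\rm sk}$.

*Sufficiency of (9).* Assume (9), and let $q_0$ attain the maximum in (8). By (13), $C_{\rm sk}>0$. Thus, $0<q_0<1$ and $C_{\rm sk}\le q_0Z_1^*<Z_1^*$.

Let $P_Z$ and $P_\Lambda$ maximize $Z_1$ and $\Lambda_1$, respectively, and put $P=(1-t)P_Z+tP_\Lambda$. For small $t>0$, Lemma 1 gives

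$$Z_1(P)\ge(1-t)Z_1^*>C_{\rm sk},\qquad q_0\Lambda_1(P)\ge q_0\big((1-t)Z_1^*+t\Lambda_1^*\big)>C_{\rm sk}.$$

Let $q_1$ maximize $F$, and put $q=(1-\eta)q_0+\eta q_1$. For small $\eta>0$, we still have $q\Lambda_1(P)>C_{\rm sk}$. In addition, $F(q)\ge(1-\eta)C_{\rm sk}+\eta Z_2^*>C_{\rm sk}$. Choosing $P'=P$ in (6) and using Lemma 1(c), we obtain $C_0>C_{\rm sk}$. ∎

**Remark 1.** Formula (5) also holds for some links without a common maximizer. Let $q^*$ attain the maximum in (5). By (6) with $P=P_\Lambda$ and $P'=P_Z$, it suffices that $q^*Z_1(P_\Lambda)+(1-q^*)Z_1^*$ is at least the right-hand side of (5).

**Remark 2.** Formula (5) does not hold for all links. Let link 2 be noiseless and binary, so that $F(q)=H(q)$. Let link 1 have eight inputs, including two special ones, $a$ and $a'$. Its outputs are all two-element sets of inputs except $\{a,a'\}$, and an input can produce every output that contains it.

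Only $a$ and $a'$ are distinguishable. The same is true of a binary-output link in which $a$ and $a'$ produce different outputs deterministically and all other inputs can produce both. Lemma 1(b) for that link, with uniform $Q$, shows that $Z_1(T)\le T(\{a,a'\})$. Hence, $Z_1^*=1$. Jensen's inequality with uniform $P$ gives $\Lambda_1^*\ge2$, so the right-hand side of (5) equals 1.

However, $\overline C=1$ would require $q=1/2$ and a PMF $P$ supported on $\{a,a'\}$. In that case, $q\Lambda_1(P)\le1/2$. Therefore, $C_0\le\overline C<1$.

## IV. Application Examples: Typewriter and Coarse-Fine Links

The quantities $Z_1^*$ and $F$ are hard to compute in general. In this section, we evaluate (5) exactly for two families of links.

Both families are symmetric, and in both, every output is possible for exactly two inputs. For uniform $P$, Jensen's inequality then gives $\Lambda_1(P)\ge\log(|\mathcal X_1|/2)$, and uniform $Q$ attains this value. Hence, $\Lambda_1^*=\log(|\mathcal X_1|/2)$.

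### A. Noisy Typewriter Links

Let both links have input and output alphabet $\mathbb Z_m$ and $\mathcal N_j(x)=\{x,x+1\}$, where $m\ge5$ is odd. Then $Z_j^*$ is the logarithm of the Shannon capacity of the $m$-cycle. Lovász [13] proved that

$$Z_j^*\le\log\frac{m\cos(\pi/m)}{1+\cos(\pi/m)}<\log\frac m2,\tag{14}$$

and that $Z_j^*=\frac12\log5$ for $m=5$.

**Corollary 1.** For these links, $C_0=q^*\log(m/2)$, where $q^*$ is the unique solution in $(0,1)$ of

$$q\log\frac m2=H(q)+(1-q)\log\frac{m-3}2.\tag{15}$$

Moreover, $C_0>C_{\rm sk}$.

*Proof.* Let $r=(m-3)/2$ and $q_0=2/(r+2)$, and denote the right-hand side of (15) by $g(q)$. We first show that

$$F(q)=g(q)\quad\text{for }q\ge q_0.\tag{16}$$

The $r+1$ symbols $0,2,\dots,m-3$ are pairwise distinguishable. Consider all words over these symbols in which 0 has frequency about $q$ and each other symbol has frequency about $(1-q)/r$. They form a zero-error code, and hence $F(q)\ge g(q)$.

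For the reverse inequality, let $q_0\le q<1$. Put $Q(0)=Q(1)=q/2$ and $Q(3)=Q(5)=\dots=Q(m-2)=(1-q)/r$. Then:

- $Q(\mathcal N_2(0))=q$;
- $Q(\mathcal N_2(x))=(1-q)/r$ for $2\le x\le m-2$;
- $Q(\mathcal N_2(x))=q/2\ge(1-q)/r$ for $x\in\{1,m-1\}$, since $q\ge q_0$.

By Lemma 1(b), every $P_2$ with $P_2(0)=q$ satisfies

$$Z_2(P_2)\le q\log\frac1q+(1-q)\log\frac r{1-q}=g(q).$$

Together with $F(1)=g(1)=0$, this proves (16).

The function $g(q)-q\log(m/2)$ is concave, non-negative at 0, and negative at 1. At $q_0$, it equals $\log\frac{m+1}2-q_0\log m$. This is positive for $m=5$ because $3^3>5^2$. It is positive for $m\ge7$ because $q_0\le1/2$ and $\sqrt m<(m+1)/2$. Hence, (15) has exactly one solution $q^*$ in $(0,1)$, and $q^*>q_0$.

Since $q_0>1/(r+1)$, the function $g$ is strictly decreasing on $[q_0,1]$. The maximum in (5) therefore equals $g(q^*)$. Furthermore, $g(q^*)\le\log(r+1)\le Z_1^*$. Thus, the ceiling in (5) is inactive, and the value of $Z_1^*$ is not needed.

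Finally, (14) gives $qZ_1^*<C_0$ for $q\le q^*$, and (16) gives $F(q)<C_0$ for $q>q^*$. Since the maximum in (8) is attained, $C_{\rm sk}<C_0$. ∎

For $m=9$, the solution of (15) is $q^*=2/3$, so that $C_0=\frac23\log\frac92$.

### B. Coarse-Fine Links

Let the inputs of both links be pairs $(a,b)$ with $0\le a<A$ and $0\le b<B$, where $A,B\ge2$. The zero symbol is $(0,0)$. The output consists of the coarse part $a$ and a two-element subset of $\{0,\dots,B-1\}$ that contains the fine part $b$. Every such subset is possible.

Two inputs are distinguishable exactly when their coarse parts differ. Hence, $Z_j(P)$ is the entropy of the coarse part, and $Z_j^*=\log A$. An ideal full-duplex (FD) relay therefore has zero-error capacity $\min\{Z_1^*,Z_2^*\}=\log A$.

**Corollary 2.** If $B\ge2A^{A-1}$, then

$$C_0=\log A,\qquad C_{\rm sk}\le\tfrac12(1+\log A).$$

Thus, the HD relay attains the FD zero-error capacity. Letting $A\to\infty$ shows that the factor two in Theorem 3 cannot be improved.

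*Proof.* We have $\Lambda_1^*=\log(AB/2)\ge A\log A$. The uniform PMF on the inputs $(a,0)$ shows that $F(1/A)=\log A$. Choosing $q=1/A$ in (5) gives $C_0=\log A$.

Conditioning on whether the input is the zero symbol shows that $F(q)\le H(q)+(1-q)\log A$. Hence, the two terms in (8) sum to at most $1+\log A$. ∎

## V. Numerical Examples

Table I compares $C_0$ with three benchmarks: conventional relaying, which alternates between whole codewords and achieves $Z_1^*/2$; source-known schedules; and ideal FD relaying. The entries marked "$\le$" follow from (14), together with (8) and (16) in the case of $C_{\rm sk}$.

**Table I.** Zero-error rates in bits per channel use for identical links.

| Links | Conventional | $C_{\rm sk}$ | $C_0$ | FD |
|---|---|---|---|---|
| Typewriter, $m=5$ | 0.580 | 0.845 | **0.902** | 1.161 |
| Typewriter, $m=7$ | $\le0.866$ | $\le1.198$ | **1.227** | $\le1.731$ |
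| Typewriter, $m=9$ | $\le1.063$ | $\le1.430$ | **1.447** | $\le2.125$ |
| Coarse-fine, $A=2$, $B=4$ | 0.5 | 0.773 | **1** | 1 |

In the last row, $F(q)=H(q)$ for $q\ge1/2$. Hence, $C_{\rm sk}$ is the value 0.77291 reported in [1] for error-free binary links. The fine part of the input adds nothing to the zero-error capacity of either link on its own. With probing, it removes the entire remaining HD loss.

## VI. Conclusions

For finite alphabets and no input costs, we have expressed the zero-error capacity of the two-hop HD relay channel in terms of its links. The expression is exact when the source-relay link is symmetric, and our bounds are within one bit of each other for all links. We have not determined whether either bound in Theorem 2 is tight for every asymmetric source-relay link.

In (1), the relay's schedule carries information to the destination. Under the zero-error criterion, it also lets the relay select which of the source's symbols to read. This second use requires the source to transmit while the relay transmits, and it increases the zero-error rate exactly when (9) holds.
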